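# A memory scaling law for next-token prediction on random hierarchical grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

How much memory does it take to exploit a long context? We answer this question for the Random Hierarchy Model, where token correlations decay with distance with an exponent $\beta$. Cagnetta and Wyart predicted that $P$ training sentences give an effective context window $P^{1/2\beta}$ and an excess loss $P^{-\alpha}$. We consider all predictors that read the text once from left to right, see the last $t$ tokens, and carry one of $K$ memory states. They may know the grammar and use unlimited computation. We prove that their optimal effective context window is $t^*=(t+1)K^{1/\beta}$, as long as this is sufficiently shorter than the sentence. The optimal excess loss scales as $(t+1)^{-2\alpha\beta}K^{-2\alpha}$ on the last token and as $1/t^*$ on average over positions. The results hold for most grammars with fixed branching factor, rule density bounded away from $0$ and $1$, vocabulary size $v\to\infty$ and depth at most $\exp(v^{o(1)})$. The upper and lower bounds match up to a factor $1+o(1)$ in the exponent and prefactors polynomial in $v$. In this regime, no predictor can save a constant fraction of the memory of a deep parsing stack.

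## 1 Introduction

Nested structure puts a load on memory. A reader must hold the beginning of a phrase while processing the phrases embedded in it, and this cost has long been discussed in linguistics [1]. Language models face the same constraint. Attention gives access to a window of recent tokens, and anything older has to pass through a recurrent state.

The Random Hierarchy Model (RHM) [2] makes the benefit of a long context quantitative. Cagnetta and Wyart [3] argued that a learner lowers its loss in steps, each corresponding to one more level of hidden symbols. Their efficient strategy replaces a context of about $s^\ell$ tokens by $(s-1)\ell$ symbols, where $s$ is the branching factor. They derived a scaling law in the training set size, and observed that a finite context window makes the loss saturate.

We ask how far this strategy can be improved. A recurrent state can push the loss below the saturation value, and there are reasons to hope for a much smaller state than $(s-1)\ell$ symbols. The grammar is redundant, so forgotten symbols can often be inferred later. Errors on rare sentences are acceptable. Finally, the same memory might store one symbol while helping to compute another. We show that, for random rules and a large vocabulary, these possibilities do not change the scaling exponent at leading order.

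### 1.1 Our contributions

All results concern the regime of Section 2.1: fixed $s$, rule density bounded away from $0$ and $1$, large $v$, and depth at most exponential in a small power of $v$. Predictors make a single left-to-right pass.

- We determine the joint scaling of the optimal loss with the window size $t$ and the number of states $K$, up to a relative error in the exponent that vanishes for depth $\exp(v^{o(1)})$, and prefactors polynomial in $v$ (Theorem 1). The two resources multiply: each doubling of the effective context beyond the window costs about $\beta$ bits.
- We show that hidden symbols above the corresponding level cannot be recovered even approximately. A list of $v^{2/3}$ guesses contains the right symbol with probability less than $v^{-1/12}$ (Theorem 2).
- We construct grammars whose last-token loss has the same dependence on the window size, but which can be predicted optimally with a memory independent of the depth (Proposition 4). The memory law therefore does not follow from the loss steps alone.

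### 1.2 Additional related works

Work following [3] has focused on data. It covers the effect of weight sharing [4], depth-independent sample complexity through latent prediction [5], provable layerwise training for classification [6], and scaling exponents of natural text [7]. Our lower bounds hold even with infinite data.

Gaitonde et al. [8] showed that a logarithmic working memory suffices to sample from a broadcast language on a tree, whereas a model limited to a context window needs a window of linear length. Hewitt et al. [9] found the optimal order of memory for generating bounded-depth bracket languages exactly. Our upper bound uses the same classical idea of a stack. Our contribution is the matching lower bound for approximate prediction on typical sentences. Other memory constraints have been studied for message passing along a tree [10] and for linear recurrences [11].

Computing a hidden symbol is an instance of the tree evaluation problem [12]. The closest lower bounds are those of Iwama and Nagao [13] and of Edmonds, Medabalimi and Pitassi [14]. They give order $\ell\log v$ bits for read-once programs that evaluate trees of height $\ell$ correctly on every input. We allow a success probability that tends to zero, restrict the input to random grammatical sentences, grant a free window, and obtain the sharp leading constant. Some restriction on reading is necessary: with random access, Cook and Mertz [15] evaluate binary trees in $O((\ell+\log v)\log\log v)$ bits.

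Our proof borrows from Braverman, Garg and Woodruff [16] the idea of measuring stored information conditionally on an earlier memory state. It also uses information densities [17], the collision argument of the leftover hash lemma [18], and the reduction to flat sources of Chor and Goldreich [19].

## 2 Notation and setup

### 2.1 Hierarchical generative model

Let $\mathcal V$ be a vocabulary of $v$ symbols, and consider the complete $s$-ary tree of height $L$, with $d=s^L$ leaves. The rules of level $\ell$ are given by a map
$$T_\ell:\mathcal V^s\to\mathcal V\cup\{\bot\}$$
under which every symbol has exactly $m$ preimages. The value $\bot$ marks an ungrammatical tuple, and any tuple containing $\bot$ is also sent to $\bot$. In the RHM, $T_1,\dots,T_L$ are independent and uniform among such maps.

To generate a sentence $x_1,\dots,x_d$, draw the root symbol uniformly. Then give each node of height $\ell$ and symbol $a$ a uniform tuple of children from $T_\ell^{-1}(a)$. The tokens below a node form its *span*, and they determine its symbol. Given the symbol $a$, the span is independent of the rest of the tree. Its law $\mathcal D_a$ is uniform on $m^{(s^\ell-1)/(s-1)}$ strings.

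The fraction of grammatical tuples is $f=m/v^{s-1}$. The relevant exponents are
$$\beta=\frac{\log m}{\log s},\qquad \alpha=\frac{\log(1/f)}{2\log m},\qquad \gamma=2\alpha\beta=\frac{\log(1/f)}{\log s}.$$
The first two are the correlation and data exponents of [3].

**Regime.** Fix $s\ge2$ and $f_0\in(0,1/2)$. We assume throughout that
$$f_0\le f\le1-f_0,\qquad v\ge v_0,\qquad \eta:=\frac{\log\log(vL)}{\log v}\le\eta_0. \tag{1}$$
The positive constants $v_0,\eta_0,C$, and those implicit in $O(\cdot)$, depend only on $s$ and $f_0$. Note that $\eta\to0$ when $v\to\infty$ with $L\le\exp(v^{o(1)})$.

### 2.2 Predictors with a window and a memory

A *$(t,K)$-predictor* has a state $S_i\in\{1,\dots,K\}$, updated from a fixed initial value by
$$S_i=\Phi_i(S_{i-1},x_{i-t},\dots,x_i).$$
Tokens with nonpositive index are blank. Its *configuration* is $q_i=(S_i,x_{i-t+1},\dots,x_i)$, which is a function of $q_{i-1}$ and $x_i$. It forecasts $x_i$ by a distribution $\hat p_i(\cdot\mid q_{i-1})$.

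The updates and forecasts are arbitrary, and may depend on the position and on the grammar. A recurrent network with a $B$-bit state has $t=0$ and $K=2^B$. A model limited to a context window has $K=1$.

The excess cross-entropy at position $i$ is
$$e_i=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x_1,\dots,x_{i-1})\,\big\|\,\hat p_i(\cdot\mid q_{i-1})\big),$$
where $p$ is the true law. Minimising over $(t,K)$-predictors defines
$$\mathcal E_{\rm last}(t,K)=\min e_d,\qquad \mathcal E_{\rm avg}(t,K)=\min\frac1d\sum_{i=1}^d e_i .$$
The first is the objective of [3], and the second is the usual autoregressive objective. Randomised updates do not lower either quantity, since the random bits can be fixed to their best values.

## 3 Memory, window size and effective context

**Theorem 1 (scaling law).** *Assume (1). With probability at least $1-1/v$ over the grammar, the following holds for all integers $t\ge0$ and $K\ge1$. Set*
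$$t^*=(t+1)K^{1/\beta}.$$
*If $v^C(t^*)^{1+C\eta}\le d$, then*
$$v^{-C}\,(t^*)^{-\gamma(1+C\eta)}\ \le\ \mathcal E_{\rm last}(t,K)\ \le\ v^{C}\,(t^*)^{-\gamma(1-C\eta)}, \tag{2}$$
$$v^{-C}\,(t^*)^{-(1+C\eta)}\ \le\ \mathcal E_{\rm avg}(t,K)\ \le\ C\,(t^*)^{-(1-C\eta)}. \tag{3}$$

The prefactors are negligible in the exponent once $\log t^*\gg\log v$. For a purely recurrent predictor and $\eta\to0$, the theorem then reads
$$\mathcal E_{\rm last}=K^{-2\alpha(1+o(1))},\qquad \mathcal E_{\rm avg}=K^{-(1+o(1))/\beta}.$$
The memory exponent of the last-token loss is thus twice the data exponent of [3]. To reach their excess loss $P^{-\alpha}$, a total of $P^{1/2+o(1)}$ states is necessary and sufficient.

**The stack strategy.** We first prove the upper bounds. Let
$$j=\lfloor\log_s(t+1)\rfloor,\qquad \ell=j+\Big\lfloor\frac{\log K}{(s-1)\log v}\Big\rfloor .$$
Since $(s-1)\log v=\log m+\log(1/f)$, we have
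$$(1-O(\eta))\log_s t^*-2\le\ell\le\log_s t^*\le L. \tag{4}$$

Store the symbols of the completed nodes of heights $j,\dots,\ell-1$ whose parents are not yet complete. There are at most $s-1$ at each height, so $K$ states suffice. When a node of height $j$ is completed, the update sees its whole span and can compute its symbol. The tokens of an incomplete node of height $j$ lie in the window.

A completed span affects other tokens only through its symbol. The predictor can therefore compute the law of the next token given all earlier tokens in the current span of height $\ell$, for any chosen prior on the symbol of that span.

**Loss averaged over positions.** Choose the uniform prior. The predictor then treats the $n=s^{L-\ell}$ symbols of height $\ell$ as independent and uniform. There are $I=(n-1)/(s-1)$ nodes above them. On every sentence, the ratio of the true to the predicted probability is $v^n/(vm^I)=f^{-I}$. Hence
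$$\mathcal E_{\rm avg}\le\frac{I\log(1/f)}{d}\le\frac{\log(1/f)}{s-1}\,s^{-\ell}.$$

**Loss on the last token.** Choose the true prior. Let $z$ be the $s^\ell-1$ tokens preceding $x_d$, and let $h$ be the symbol of the span $(z,x_d)$. Given $z$ and $h$, the last token is independent of the earlier text. The excess loss is therefore at most the conditional entropy $H(h\mid z)$.

By Lemma 6 in Appendix A, the probability that $z$ is compatible with a second symbol is at most $vf_+^\ell$, where $f_\pm=f(1\pm v^{-1/4})$. Hence
$$\mathcal E_{\rm last}\le v f_+^\ell\log v .$$
Together with (4), these estimates give the upper bounds of Theorem 1.

## 4 Incompressibility of the stack

### 4.1 Hidden symbols beyond the effective context

The lower bounds rest on the following statement. Appendix C converts it into bounds on the two losses.

**Theorem 2 (hidden symbols).** *Assume (1). With probability at least $1-1/v$ over the grammar, for all $t$ and $K$ there is an integer*
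$$\ell_+\le\log_s(t+1)+(1+C\eta)\log_mK+C\log v$$
*with the following property. Take a node of height at least $\ell_+$. Start any $(t,K)$-predictor in any configuration at the beginning of its span, and feed it a string from $\mathcal D_a$ with $a$ uniform. Then any list of at most $\lceil v^{2/3}\rceil$ symbols computed from the final configuration contains $a$ with probability less than $v^{-1/12}$.*

**Storing and computing at once.** It is tempting to argue that memory occupied by earlier symbols is unavailable for parsing the next span. This is false in general. A running sum, for example, holds old information and absorbs new tokens in the same register. Our induction therefore tracks two things jointly: whether the predictor learns the symbol of a span, and how much information it transports across that span.

We use the parameters
$$r=\lceil v^{2/3}\rceil,\quad \epsilon=v^{-1/12},\quad D=\lceil\log^3(vL)\rceil,\quad k=\Big\lfloor\frac{\log v}{100\log D}\Big\rfloor-1.$$
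Under (1), they satisfy
$$14\le k\le\log v,\qquad 1/k=O(\eta),\qquad D^{k+1}\le v^{1/100}.$$
For discrete random variables $X,Y$ with joint law $p$, write
$$\iota(X;Y)=\frac{p(X,Y)}{p(X)p(Y)}.$$

**The load of a node.** The *experiment at a node $u$* with starting law $\pi$ is as follows. Draw a configuration $q\sim\pi$ and an independent uniform symbol $a$. Run the predictor from $q$ over the span of $u$, drawn from $\mathcal D_a$, and call the final configuration $q'$.

We say that $u$ *carries load $\Lambda$* if there are a law $\pi$ and lists $\mathcal A(q,q')\subseteq\mathcal V$ of size at most $r$ such that
$$\mathbb P\{a\in\mathcal A(q,q')\ \text{ and }\ \iota(q;q')\ge\Lambda\}\ge\epsilon. \tag{5}$$

The next lemma holds for the *regular* grammars of Appendix A, which have probability at least $1-1/v$.

**Lemma 3 (growth of the load).** *In a regular grammar, if a node of height at least $k+2$ carries load $\Lambda$, then one of its descendants $k+2$ levels below carries load $\Lambda m^{k-6}$.*

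The proof is in Appendix B. Its outline is as follows. Descend from the node by repeatedly taking the last child. To learn the top symbol, the predictor must remember nearly all the left siblings of this path. While holding them, it must also learn about at least two further nodes near the bottom of the path. These nodes carry the old load together with the siblings. Because two of them must succeed in turn, one succeeds often enough to restore the threshold $\epsilon$.

*Proof of Theorem 2.* Let $j=\lceil\log_s(t+1)\rceil$, and consider the experiment at a node of height at least $j$. Write $q'=(S',w')$, where $w'$ is the final window. This window lies inside the span, so it is independent of $q$. Thus
$$\iota(q;q')=\frac{p(S'\mid q,w')}{p(S'\mid w')}\le\frac1{p(S'\mid w')},$$
and $\mathbb E\,\iota(q;q')\le K$. By Markov's inequality, any load carried by this node is at most $K/\epsilon<Km$.

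Set
$$n_0=\Big\lceil\frac{\log_mK+1}{k-6}\Big\rceil,\qquad \ell_+=j+(k+2)n_0 .$$
This value of $\ell_+$ obeys the stated bound. Suppose that the conclusion fails at a node of height at least $\ell_+$. Taking $\pi$ to be a point mass shows that this node carries load $1$. After $n_0$ applications of Lemma 3, a node of height at least $j$ carries load $m^{(k-6)n_0}\ge Km$, a contradiction. ∎

### 4.2 A grammar with the same steps and bounded memory

Identify $\mathcal V$ with $\mathbb Z_v$. In the *additive ensemble*, the rules of each symbol $a$ form a uniform $m$-subset of the tuples with sum $a$, independently across symbols and levels.

**Proposition 4.** *Assume (1). With probability at least $1-1/v$, an additive grammar satisfies (2) for $K=1$ and all $t$ in the range of Theorem 1. Yet every additive grammar, of any depth, satisfies*
$$\mathcal E_{\rm last}(0,\,2^v v^{s-1})=0.$$

The proof is in Appendix D. Measuring the last-token loss as a function of window size thus gives the same exponent in the two ensembles, although their memory requirements are very different.

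## 5 Conclusions

In the regime (1), the effective context window of [3] has a rigorous counterpart for memory. A window of $t$ tokens and a memory of $K$ states act together as a window of $(t+1)K^{1/\beta}$ tokens, to the accuracy of Theorem 1. Storing the hidden symbols is asymptotically optimal among all single-pass predictors, whatever their architecture or training.

**Limitations.** The constants are not optimised, and the theorems give no numerical guarantee at the vocabulary sizes used in experiments. Our accuracy does not distinguish a cost of $\log m$ per level from $(s-1)\log v$. These differ at leading order for sparse grammars, which we do not treat. The upper bounds assume that the grammar is known, so they do not show that training finds the optimal predictor. Finally, the lower bounds do not cover multiple passes, unlimited-precision states, or samplers whose memory holds choices about tokens not yet generated.

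## A Statistics of the production rules

We omit the level index when it is clear. For $\sigma\in\mathcal V^{s-1}$, let
$$N(\sigma)=\{c:T(\sigma,c)\ne\bot\}.$$
Given consecutive levels $h+1,\dots,h+k$ and $\rho=(\rho_1,\dots,\rho_k)\in(\mathcal V^{s-1})^k$, define
$$y_0=y,\qquad y_i=T_{h+i}(\rho_i,y_{i-1}),\qquad g_\rho(y)=y_k .$$

A grammar is *regular* if (R1)–(R4) hold at every level and (R5) holds for every run of $k$ consecutive levels.

- **(R1)** With any $s-1$ arguments fixed, $T$ takes each value in $\mathcal V$ at most $D$ times.
- **(R2)** Fix the last $s-2$ arguments. For all $A_0,A_1,A_2\subseteq\mathcal V$ with $|A_1|=|A_2|=r$, at most $8(r^2|A_0|/v+v)$ pairs in $A_1\times A_2$ are sent into $A_0$.
- **(R3)** A set of $D$ symbols is contained in $N(\sigma)$ for fewer than $D$ tuples $\sigma$.
- **(R4)** For distinct symbols $a,a'$, the number of triples $(\sigma,c,c')$ with $T(\sigma,c)=a$ and $T(\sigma,c')=a'$ lies in $[mf_-,mf_+]$.
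- **(R5)** For $\rho\ne\rho'$, at most $8D^k$ symbols $y$ satisfy $g_\rho(y)=g_{\rho'}(y)\ne\bot$.

**Lemma 5.** *Under (1), an RHM grammar is regular with probability at least $1-1/v$.*

*Proof.* Any $n$ specified tuples are all sent into $A_0\subseteq\mathcal V$ with probability at most $(f|A_0|/v)^n$. Hence, for a set $X$ of tuples,
$$\mathbb P\{|X\cap T^{-1}(A_0)|\ge n\}\le\Big(\frac{e|X||A_0|}{vn}\Big)^n .$$
Each instance of (R1) therefore fails with probability at most $(e/D)^D\le e^{-D}$. Each instance of (R2) fails with probability at most $e^{-8v}$, and there are at most $Lv^{s}8^v$ instances. Property (R3) fails with total probability at most $Lv^{sD}f^{D^2}$.

For (R4), condition on $T^{-1}(a)$ and let $n_\sigma$ count its tuples beginning with $\sigma$. We may assume that all $n_\sigma\le D$, since otherwise (R1) fails. The number of triples is the sum of $n_\sigma$ over $m$ tuples $(\sigma,c')$ drawn without replacement from the remaining $v^s-m$. Its mean is
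$$\frac{m\sum_\sigma n_\sigma(v-n_\sigma)}{v^s-m}=fm\,(1+O(D/v)).$$
By Hoeffding's inequality [20], a sum of $m$ values in $[0,D]$ sampled without replacement deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/(mD^2))$. For $x=fmv^{-1/4}/2$, this is at most $e^{-D}$.

For (R5), fix the run and $\rho\ne\rho'$. For each step $i$, form a graph on $\mathcal V^s$ as follows. Each starting value $y$ contributes the edge between $(\rho_i,y_{i-1})$ and $(\rho_i',y'_{i-1})$, provided these tuples are distinct and free of $\bot$. The graph has at most $v$ edges and is independent of $T_{h+i}$.

Call an edge *bad* if its endpoints have the same parent in $\mathcal V$. Any $D$ disjoint edges are all bad with probability at most $(m/(v^s-2D))^D\le v^{-D}$. So $D$ disjoint bad edges exist with probability at most $1/D!\le e^{-D}$.

If they do not exist, the at most $2D$ endpoints of a maximal matching cover all bad edges. By (R1), each endpoint arises from at most $2D^{i-1}$ starting values. Thus at most $4D^i$ starting values give a bad edge at step $i$. Whenever $g_\rho(y)=g_{\rho'}(y)\ne\bot$, the last step at which the two tuples differ gives a bad edge. Summing over $i$ yields (R5).

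The number of instances considered for (R1), (R4) and (R5) is $\exp(O(\log^2(vL)))$. Since $\log^3(vL)\le D\le v^{1/100}$, a union bound completes the proof. ∎

For $a\ne a'$, draw a string of height $\ell$ from $\mathcal D_a$. Let $\Omega_\ell(a,a')$ be the expected number of replacements of its last token that give a string with symbol $a'$. The next lemma is a version, for a fixed grammar, of the counting behind the loss steps of [3].

**Lemma 6.** *Under (R4), $f_-^\ell\le\Omega_\ell(a,a')\le f_+^\ell$.*

*Proof.* We have $\Omega_0=1$ and
$$\Omega_\ell(a,a')=\frac1m\sum\Omega_{\ell-1}(c,c'),$$
where the sum runs over the triples in (R4). Each triple has $c\ne c'$, because $a\ne a'$. The claim follows by induction. ∎

## B Growth of the load

We prove Lemma 3. We will use a pointwise form of data processing: if $X'-X-Y-Y'$ is a Markov chain, then
$$\mathbb P\{\iota(X;Y)<\iota(X';Y')/v\}\le1/v. \tag{6}$$
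This follows from Markov's inequality, because
$$\mathbb E\,\frac{\iota(X';Y')}{\iota(X;Y)}\le\sum_{x,y,x',y'}p(x)p(y)p(x'\mid x)p(y'\mid y)\frac{p(x',y')}{p(x')p(y')}=1 .$$

### B.1 Reduction to independent symbols

Let $u$ carry load $\Lambda$, with starting law $\pi$ and lists $\mathcal A$. Let $u=u_0,u_1,\dots,u_k$ be the path that always takes the last child, and let $w$ be the first child of $u_{k-1}$. Consider the partial tree whose internal nodes are $u_0,\dots,u_{k-1}$, the node $w$, and the $s$ children of $w$. It has $I=k+1+s$ internal nodes and $n=1+(s-1)I$ leaves.

Number these leaves from left to right. Write $b_1,\dots,b_n$ for their symbols and $F(b)\in\mathcal V\cup\{\bot\}$ for the resulting symbol of $u$. In this appendix, $q_0$ is the starting configuration and $q_i$ is the configuration after the span of leaf $i$. Three groups of leaves matter:

- The first $(s-1)(k-1)$ leaves are the left siblings of $u_1,\dots,u_{k-1}$. We denote their symbols collectively by $\sigma$.
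- For each of the first two children of $w$, its first two children form a *critical pair*. These four leaves are $k+2$ levels below $u$. They come after $\sigma$ and before leaf $n$.
- Leaf $n$ is $u_k$.

Let $\mathbb Q$ be the law under which $q_0\sim\pi$, the $b_i$ are uniform, all of these are independent, and the spans are drawn independently from $\mathcal D_{b_i}$. The law $\mathbb P$ of the experiment at $u$ is $\mathbb Q$ conditioned on $F(b)\ne\bot$. This event has probability $vm^I/v^n=f^I$. Thus
$$\mathbb P\le\kappa\,\mathbb Q,\qquad \kappa:=f^{-I}\le D^{k+1}\le v^{1/100}.$$

Both laws give $q_0$ the marginal $\pi$, so
$$\iota_{\mathbb Q}(q_0;q_n)\ge\iota_{\mathbb P}(q_0;q_n)\,\frac{\mathbb P(q_n)}{\kappa\,\mathbb Q(q_n)} .$$
The configurations with $\mathbb P(q_n)<\frac\epsilon2\mathbb Q(q_n)$ have total $\mathbb P$-probability at most $\epsilon/2$. Also $\epsilon/(2\kappa)\ge1/v$. By (5), the event
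$$E=\{F(b)\in\mathcal A(q_0,q_n),\ \ \iota_{\mathbb Q}(q_0;q_n)\ge\Lambda/v\}$$
has $\mathbb P(E)\ge\epsilon/2$. Therefore
$$\mathbb Q(E)\ge\frac{\epsilon}{2\kappa}\ge v^{-1/10}. \tag{7}$$
From now on, probabilities and information ratios refer to $\mathbb Q$.

### B.2 The left siblings are remembered

We claim that
$$\mathbb Q\big\{E,\ \ \mathbb Q(\sigma\mid q_0,q_{n-1})\le1/v\big\}\le3\sqrt{rD^k/v}. \tag{8}$$

Let $\rho$ list the symbols of the left siblings of $u_k,\dots,u_1$. It is a function of $b_1,\dots,b_{n-1}$ and includes $\sigma$. On $E$, it contains no $\bot$ and $F(b)=g_\rho(b_n)$.

Condition on $q_0$ and $q_{n-1}$. Then $b_n$ is uniform, and $(b_n,q_n)$ is independent of $\rho$. Let $\mu$ be the conditional law of $\rho$, restricted without renormalisation to values that contain no $\bot$ and satisfy $\mathbb Q(\sigma\mid q_0,q_{n-1})\le1/v$. Every atom of $\mu$ is at most $1/v$.

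Put $\mu_y(a)=\mu\{\rho:g_\rho(y)=a\}$. Separating equal and distinct pairs $\rho,\rho'$ and applying (R5) gives
$$\frac1v\sum_{y,a\in\mathcal V}\mu_y(a)^2\le\frac1v+\frac{8D^k}{v}\le\frac{9D^k}{v}.$$
Given $b_n=y$ and $q_n$, the list has $\mu_y$-mass at most $\sqrt r\,\|\mu_y\|_2$, by Cauchy–Schwarz. Averaging over $y$ and using Jensen's inequality proves (8).

### B.3 A symbol of each critical pair is learnt

Let $M_i(q'\mid q,b)$ be the transition probability across the span of leaf $i$ when its symbol is $b$. The joint law of the symbols and configurations is
$$\pi(q_0)\prod_{i=1}^n v^{-1}M_i(q_i\mid q_{i-1},b_i).$$
Given all the configurations, the $b_i$ are therefore independent, with laws $\nu_i(\cdot)\propto M_i(q_i\mid q_{i-1},\cdot)$. Define
$$\mathcal A_i(q_{i-1},q_i)=\{b:\nu_i(b)>1/r\},$$
a list of at most $r$ symbols. For each critical pair $(i,i+1)$, we claim that
$$\mathbb Q\{E,\ b_i\notin\mathcal A_i,\ b_{i+1}\notin\mathcal A_{i+1}\}\le8\Big(\frac{rD^{k+1}}v+\frac v{r^2}\Big). \tag{9}$$

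Condition on all configurations and on all leaf symbols outside the pair. The parent of the pair is $k+1$ levels below $u$. By (R1), the event $F(b)\in\mathcal A(q_0,q_n)$ confines its symbol to a fixed set $A_0$ of size at most $rD^{k+1}$.

The restriction of $\nu_i$ to the complement of $\mathcal A_i$ has mass at most $1$ and entries at most $1/r$. It is dominated by a probability vector with entries at most $1/r$, and every such vector is a mixture of uniform laws on $r$-sets. The same holds for $\nu_{i+1}$. Applying (R2) to each pair of $r$-sets proves (9).

### B.4 The loads multiply

Since $\sigma$ is uniform and independent of $q_0$,
$$\iota(q_0,\sigma;q_{n-1})=\iota(q_0;q_{n-1})\ \mathbb Q(\sigma\mid q_0,q_{n-1})\ v^{(s-1)(k-1)} .$$
Apply (6) to the chain $q_0-q_0-q_{n-1}-q_n$, and to the chain $(q_0,\sigma)-q_{i-1}-q_i-q_{n-1}$ for each critical leaf $i$. Outside an event of probability $5/v$, all four critical leaves satisfy
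$$\iota(q_{i-1};q_i)\ge v^{-2}\,\iota(q_0;q_n)\ \mathbb Q(\sigma\mid q_0,q_{n-1})\ v^{(s-1)(k-1)} .$$
On $E$, outside the event in (8), the right-hand side is at least
$$\Lambda'=\Lambda v^{(s-1)(k-1)-4}.$$

Define $E_i=\{b_i\in\mathcal A_i,\ \iota(q_{i-1};q_i)\ge\Lambda'\}$. The exceptional events from (6), (8) and (9) have total probability $O(v^{-0.16})$. By (7), with probability at least $v^{-1/10}/2$, the event $E_i$ holds for some leaf in each critical pair. Hence there are critical leaves $i<i'$ with
$$\mathbb Q(E_i\cap E_{i'})\ge v^{-1/10}/8. \tag{10}$$

### B.5 Restoring the success probability

Let $G_i$ be the set of configurations $q$ with $\mathbb Q(E_i\mid q_{i-1}=q)\ge\epsilon$, and define $G_{i'}$ likewise. Suppose that both $\mathbb Q\{q_{i-1}\in G_i\}$ and $\mathbb Q\{q_{i'-1}\in G_{i'}\}$ are below $1/v$. Given $q_{i'-1}$, the event $E_{i'}$ is independent of the earlier history. Therefore
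$$\mathbb Q(E_i\cap E_{i'})\le2/v+\epsilon^2=O(v^{-1/6}),$$
which contradicts (10).

So one of the two leaves, say $i$, has $\mathbb Q\{q_{i-1}\in G_i\}\ge1/v$. Run the experiment at this leaf, starting from the law of $q_{i-1}$ conditioned on $G_i$. The transition probabilities are unchanged, and the probability of each final configuration grows by a factor of at most $v$. Every information ratio thus falls by a factor of at most $v$.

In the new experiment, the set of triples $(q_{i-1},b_i,q_i)$ defining $E_i$ has probability at least $\epsilon$. Hence leaf $i$ carries load
$$\Lambda'/v=\Lambda v^{(s-1)(k-1)-5}\ge\Lambda v^{(s-1)(k-6)}\ge\Lambda m^{k-6}. \qquad ∎$$

## C From hidden symbols to the loss

Fix a regular grammar and a $(t,K)$-predictor, and put $\ell=\ell_+$. For $C$ large enough, the hypothesis of Theorem 1 ensures that $\ell+1\le L$.

In a random sentence, consider any node $u$ of height $\ell+1$. Let $\sigma=(\sigma_1,\dots,\sigma_{s-1})$ be the symbols of its first $s-1$ children and $c$ that of its last child. Let $q$ be the configuration just before the span of the last child.

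**Lemma 7.** *For every map $q\mapsto Y(q)\subseteq\mathcal V$,*
$$\mathbb P\{c\in Y(q)\subseteq N(\sigma)\}\le1/2 .$$

*Proof.* Condition on the symbol $a$ of $u$ and on all tokens before its span. Write $\tau=(\sigma_2,\dots,\sigma_{s-1})$, which is empty if $s=2$. The event implies that $\sigma_1$ belongs to
$$\mathcal A=\{b:\ Y(q)\subseteq N(b,\tau)\ \text{ and }\ T(b,\tau,c')=a\text{ for some }c'\in Y(q)\}.$$
If $|Y(q)|\ge D$, then $|\mathcal A|<D$ by (R3). Otherwise $|\mathcal A|\le D^2$ by (R1). In both cases $|\mathcal A|\le D^2\le r$.

The event $\sigma_1\in\mathcal A$ depends only on the first $s-1$ spans. By (R1), each value of $\sigma$ has conditional probability at most $D/m$. The law of these spans thus has density at most $D/f$ relative to the law in which their symbols are independent and uniform.

Under the latter law, fix the spans $2,\dots,s-1$. Then $\mathcal A$ is a function of the configuration after the first span. By Theorem 2, it contains $\sigma_1$ with probability less than $\epsilon$. The original probability is therefore at most $D\epsilon/f\le1/2$. ∎

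Below we use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, where $\mathrm{TV}$ is total variation distance.

### C.1 Loss averaged over positions

Started from $q$, the predictor's forecasts define an autoregressive law on the span of the last child. Parsing this span gives a law $\hat p_q$ on $\mathcal V\cup\{\bot\}$. Let $\Delta$ be its total variation distance from the true law of $c$ given all earlier tokens. By the chain rule, data processing and Pinsker's inequality, the sum of the $e_i$ over this span is at least $2\,\mathbb E\Delta^2$.

Set $Y(q)=\{c'\in\mathcal V:\hat p_q(c')\ge1/(8v)\}$, and suppose that $\Delta<1/(8v)$. The true law is supported on $N(\sigma)$, so $Y(q)\subseteq N(\sigma)$. Moreover, $c\notin Y(q)$ has conditional probability at most $1/8+\Delta\le1/4$.

Lemma 7 now gives $\mathbb P\{\Delta<1/(8v)\}\le2/3$. The span therefore contributes at least $1/(96v^2)$ to the total excess loss. There are $d/s^{\ell+1}$ such spans, and they are disjoint. Hence
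$$\mathcal E_{\rm avg}\ge\frac{s^{-\ell-1}}{96v^2}. \tag{11}$$

### C.2 Loss on the last token

Take $u$ to be the ancestor of $x_d$ of height $\ell+1$, and write the span of its last child as $(z,x_d)$. The true conditional law of $x_d$ is uniform on the set $X$ of tokens that complete the sentence grammatically. Let $\hat X(q,z)$ be the set of tokens with forecast probability at least $1/(2v)$.

If $\hat X\ne X$, the forecast is at total variation distance at least $1/(2v)$ from the truth. Thus
$$e_d\ge\frac{\mathbb P\{\hat X\ne X\}}{2v^2}. \tag{12}$$

Put $\theta=f_-^\ell/(2v^2)$ and define
$$Y(q)=\big\{c':\ \mathbb P_{(z,x)\sim\mathcal D_{c'}}\{x\notin\hat X(q,z)\}\le\theta\big\}.$$
Condition on $c$ and on all tokens before $z$. We show that, unless $c\in Y(q)\subseteq N(\sigma)$, the event $\hat X\ne X$ has conditional probability at least $\theta$.

If $c\notin Y(q)$, this is immediate, because $x_d\in X$.

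Otherwise, there is some $c'\in Y(q)\setminus N(\sigma)$, and necessarily $c'\ne c$. Let $\omega$ be the common probability of the strings in the supports of $\mathcal D_c$ and $\mathcal D_{c'}$. Let $Z$ be the set of prefixes $z$ that have both a completion with symbol $c$ and a completion with symbol $c'$. By Lemma 6,
$$\omega|Z|v^2\ge\Omega_\ell(c,c')\ge f_-^\ell,$$
so $|Z|\ge2\theta/\omega$.

Since $c'\in Y(q)$, at most $\theta/\omega$ prefixes have a $c'$-completion outside $\hat X$. For each of the other prefixes in $Z$, the set $\hat X$ contains a $c'$-completion. This token is not in $X$, because $T(\sigma,c')=\bot$. There are at least $\theta/\omega$ such prefixes, and each has probability at least $\omega$ under $\mathcal D_c$. This proves the claim.

Lemma 7 gives $\mathbb P\{\hat X\ne X\}\ge\theta/2$, and (12) yields
$$\mathcal E_{\rm last}\ge\frac{f_-^\ell}{8v^4}. \tag{13}$$

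Finally, $\ell\le(1+O(\eta))\log_st^*+O(\log v)$ and $f_-=s^{-\gamma(1+O(\eta))}$. Substituting into (11) and (13) proves the lower bounds of Theorem 1. ∎

## D The additive ensemble

We prove Proposition 4.

**Dependence on the window.** Property (R1) holds because the parent and $s-1$ children determine the remaining child. Any $n$ specified tuples are all grammatical with probability at most $f^n$, so the proof of (R3) is unchanged. The count in (R4) is the size of the intersection of two independent uniform $m$-subsets of $\mathcal V^{s-1}$. Its mean is $fm$, and Hoeffding's inequality applies as before. The three properties thus hold at all levels with probability at least $1-1/v$.

The upper bound in (2) used only (R4). For the lower bound with $K=1$, repeat Appendix C.2 with $\ell=\lceil\log_s(t+1)\rceil$. The forecast depends only on $z$, so $Y$ is a fixed set. In the proof of Lemma 7, the list $\mathcal A$ then does not depend on the first span. It contains a uniform $\sigma_1$ with probability at most $D^2/v<\epsilon$, which replaces the use of Theorem 2. Hence (13) holds, and (2) follows.

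**Optimal prediction with bounded memory.** The symbol of every node is the sum of the tokens in its span. Follow the path from the root to $x_d$, keeping the set $Y$ of symbols that the current node could take given the preceding text. Initially $Y=\mathcal V$.

Compute the symbols $\sigma$ of the first $s-1$ children as running sums. Then move to the last child, replace $Y$ by $\{c:T(\sigma,c)\in Y\}$, and reset the sums. At the last leaf, the uniform law on $Y$ is the true conditional law of $x_d$. The set and the sums together take at most $2^vv^{s-1}$ values. ∎
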